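# Running an Arbitrary Gaussian Process Optimization Policy in Parallel: A Square-Root Law and Its Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast batches of $K$ noisy evaluations can reproduce, in law, the run of an arbitrary sequential optimization policy. For every Gaussian process prior with continuous paths, we reproduce $n$ steps exactly in at most $6n/\sqrt K+3\gamma_n+3$ rounds on average, where $\gamma_n$ is the maximum information gain. The order $\sqrt K$ is optimal: for RBF and Matérn kernels, some policy cannot be exactly accelerated by more than $2\sqrt K$. If a small error in total variation is tolerated, a sharp threshold appears. For a Matérn kernel of smoothness $\nu$ in dimension $d$, the best speed-up is $K$ when $\nu>d/2$, and it remains of order $\sqrt K$ when $\nu\le d/2$.

## 1 Introduction

Many sequential policies are available for maximizing an expensive noisy function. When $K$ evaluations can run at once, each policy usually receives its own batch version and its own analysis. Contal, Buffoni, Robicquet and Vayatis [4] treated the UCB policy by completing each batch with Pure Exploration queries. Their bound on the average regret after $T$ rounds is essentially the sequential bound after $TK$ steps. This is a gain of $\sqrt K$ in regret and of $K$ in time. They suggested that the same device should serve other policies. One of their competitors, Simulation Matching [2], chooses a batch that resembles the next $K$ moves of a given policy, but has no guarantee of reproducing its run.

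These two ideas lead to our question. *How fast can a batch procedure produce a run with the same law as that of a given sequential policy?* Such a procedure inherits every guarantee on the run of the policy, however that guarantee was proved.

For finitely many arms, the queue method of Joulani, György and Szepesvári [8] reproduces any policy by storing samples of each arm. It does not apply on a continuum, where no point need be requested twice. The results we know for Gaussian processes bound the regret of particular families of algorithms. GP-BUCB [5] matches the sequential bound after an initialization phase. Takeno and Iwazaki [17] obtain an additive dependence on $K$ for Thompson sampling without that phase. The randomized kriging believer [15] accepts any base policy, but its guarantees require a UCB-type inequality, and it does not reproduce the joint law of the function and the run. We know of no earlier determination of the best speed-up valid for all policies.

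We determine this speed-up, up to constant factors, for the polynomial, RBF and Matérn kernels. The main results are an exact procedure with speed-up of order $\sqrt K$, and a matching limit that holds even with unlimited computation. A second procedure, based on Pure Exploration, shows where this limit stops applying.

Several tools are borrowed. The acceptance rule of our first procedure is the block verification of Sun et al. [16], which refines speculative decoding [10]. That rule needs the target densities, whereas we only have noisy evaluations. Information bounds on the rounds of a speculative sampler appear in [1]. The second procedure uses the classical splitting of a Gaussian observation [6, 9]. The limit combines a correlation statistic, of the kind used in score attacks [3], with a labelling inspired by tree codes [12].

Section 2 defines the problem, Section 3 describes the procedures, and Section 4 states and proves the bounds.

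## 2 Problem Statement and Background

### 2.1 Policies and Emulators

Let $\mathcal X=[0,1]^d$ and let $f\sim GP(0,k)$ have a continuous kernel and continuous paths. A query at $x$ returns $f(x)$ plus independent Gaussian noise of known variance. We rescale $f$ so that this variance is $1$.

A *policy* $\pi$ chooses $x_i$ from the earlier pairs and then observes $y_i$. Its *transcript* is the infinite sequence $(x_i,y_i)_{i\ge1}$. Randomized policies are handled by conditioning on their seed.

An *emulator* of $\pi$ is a randomized procedure that makes at most $K$ simultaneous queries per round. After each round it may irrevocably release further pairs $(x_i,y_i)$ of a transcript. Each released pair must correspond to its own query at $x_i$, but $y_i$ need not be the measured value. We write $X_q$ and $Y_q=f(X_q)+e_q$ for the actual queries and measurements.

### 2.2 Objective

An emulator is *$\delta$-faithful* if the joint law of $f$ and the released transcript is within total variation distance $\delta$ of the joint law under $\pi$. It is *exact* if $\delta=0$. As in [4], no horizon is fixed.

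Let $\tau_n$ be the round in which the $n$-th pair is released. The *speed-up* of the emulator is $\liminf_n n/\mathbb E\tau_n$, which is at most $K$. We study

$$S_K(\delta)=\inf_{\pi}\ \sup_{\delta\text{-faithful emulators of }\pi}\ \liminf_{n\to\infty}\frac{n}{\mathbb E\tau_n}.$$

### 2.3 Gaussian Processes

Let $\hat\mu_i$ and $\hat\sigma_i^2$ be the posterior mean and variance given the first $i-1$ pairs. By [13, Lemma 5.3], the maximum information gain is

$$\gamma_n=\max_{x_1,\dots,x_n}\frac12\sum_{i\le n}\log\big(1+\hat\sigma_i^2(x_i)\big).$$

We use the following property of continuous kernels.

**(F)** *For each $\varepsilon>0$, the number of indices with $\hat\sigma_i^2(x_i)>\varepsilon$ is bounded uniformly over query sequences. In particular $\gamma_n=o(n)$.*

To see this, cover $\mathcal X$ by finitely many sets on which $\operatorname{Var}(f(x)-f(x'))\le\varepsilon/2$. Once a set holds at least $2/\varepsilon$ observations, their average predicts $f$ on it with mean squared error at most $\varepsilon$.

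Let $H$ be the reproducing kernel Hilbert space of $k$. Polynomial kernels have *finite rank*, meaning $\dim H<\infty$. RBF and Matérn kernels are *universal*, meaning that $H$ is dense in $C(\mathcal X)$ [11]. On $\mathbb R^d$, the Matérn kernel with length-scale $l$ has spectral density proportional to $(2\nu/l^2+|\omega|^2)^{-\nu-d/2}$, and

$$\langle h,h'\rangle_H=\text{const}\cdot\int \hat h\,\overline{\hat h'}\,(2\nu/l^2+|\omega|^2)^{\nu+d/2}\,d\omega. \tag{1}$$

## 3 Parallel Emulation Procedures

### 3.1 Drafting and Verification

Let $m=\lfloor\sqrt K\rfloor$ and assume $m\ge2$. For $K<4$ we simply run $\pi$.

If $z$ is the average of $m$ measurements at $x$, then a draw from $\mathcal N(z,1-1/m)$ has the law of one measurement at $x$. Replication thus replaces the unknown density of an observation by a random density that we know. We guess how the run continues and test the guess against these densities.

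**Algorithm 1.** In each round, with indices counted from the end of the released transcript:

1. For $i=1,\dots,m$, let $x_i$ be the choice of $\pi$ after the released pairs and the drafts $(x_j,\tilde y_j)_{j<i}$. Draw $\tilde y_i$ from the density $g_i$ of $\mathcal N(\hat\mu_i(x_i),1+\hat\sigma_i^2(x_i))$, computed from the same pairs.
2. Query each $x_i$ exactly $m$ times. Let $z_i$ be the average and $p_i$ the density of $\mathcal N(z_i,1-1/m)$.
3. Set $w_0=1$ and $w_i=\min\{1,\,w_{i-1}p_i(\tilde y_i)/g_i(\tilde y_i)\}$. Set $\varrho_i=(w_{i-1}p_i-g_i)_+$ for $i<m$, and $\varrho_m=w_{m-1}p_m$. Let $a_i=\int\varrho_i$.
4. Scan $i=m,m-1,\dots,1$, stopping at $i$ with probability $a_i/(a_i+1-w_{i-1})$. Call the stopping index $\kappa$.
5. Release $(x_i,\tilde y_i)_{i<\kappa}$, followed by $(x_\kappa,y_\kappa)$ with $y_\kappa$ drawn from $\varrho_\kappa/a_\kappa$.

The variances of $p_i$ and $g_i$ differ, so $a_i>0$ whenever $w_{i-1}=1$. Hence the denominators are positive and the scan stops.

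### 3.2 A Reserve Built by Pure Exploration

Suppose that

$$f(x)=\langle\theta,\Phi(x)\rangle,\qquad \Phi:\mathcal X\to\ell^2\text{ continuous},\qquad \mathbb E\|\theta\|^2<\infty. \tag{2}$$

A *reserve* consists of a random sequence $u$ and a positive definite operator $A$, of the form $\lambda I$ plus finite rank. One should think of $u$ as an unbiased estimate of $\theta$ with precision $A$. With $v=\Phi(x)$ and $\alpha(x)=\langle v,A^{-1}v\rangle$, we define two operations.

- A *deposit* of a measurement $Y$ at $x$ replaces $(u,A)$ by
$$\Big(u+\frac{Y-\langle u,v\rangle}{1+\alpha(x)}A^{-1}v,\ \ A+vv^\top\Big).$$
- A *withdrawal* at $x$, allowed when $\alpha(x)<1$, draws $\eta\sim\mathcal N(0,1-\alpha(x))$, returns $y=\langle u,v\rangle+\eta$, and replaces $(u,A)$ by
$$\Big(u-\frac{\eta}{1-\alpha(x)}A^{-1}v,\ \ A-vv^\top\Big).$$

Here $\langle u,v\rangle$ is an almost surely convergent Gaussian series.

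**Algorithm 2.**

1. Start from $A=\lambda I$ and $u\sim\mathcal N(0,I/\lambda)$.
2. While $\max_x\alpha(x)>1/(2K)$, query a maximizer and deposit the measurement. These points do not depend on the measurements, so they can be grouped in batches.
3. In each later round, run $K$ steps of $\pi$ and answer them by withdrawals. Then query these $K$ points, deposit the measurements, and release the pairs shown to $\pi$.

### 3.3 Numerical Complexity

Both algorithms use $\pi$ as a black box, with at most $K$ calls per round. Each $a_i$ is explicit in terms of the normal distribution function, because the equation $w_{i-1}p_i=g_i$ is quadratic after taking logarithms. Algorithm 2 only needs $\langle u,\Phi(x)\rangle$ at visited points, so it can be run with finite kernel matrices.

## 4 Bounds on the Speed-up

### 4.1 Main Results

**Theorem 1.** *For every kernel and every policy, Algorithm 1 is exact, even conditionally on $f$. For all $n$,*

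$$\mathbb E\tau_n\le \frac{6n}{\sqrt K}+3\gamma_n+3.$$

*In particular $S_K(0)\ge\sqrt K/6$.*

**Theorem 2.**

*(a) If $k$ is universal, then $S_K(0)\le2\sqrt K$.*

*(b) If $k$ is Matérn with $\nu\le d/2$, then $S_K(\delta)\le 2\sqrt K/(1-\delta)$ for all $\delta<1$.*

*In each case, one deterministic policy gives the bound for all $K$.*

**Theorem 3.** *Suppose that $k$ has finite rank and $\delta\ge0$, or that $k$ is RBF or Matérn with $\nu>d/2$ and $\delta>0$. There is a finite $T_0=T_0(k,K,\delta)$ such that every policy has a $\delta$-faithful emulator with $\tau_n\le T_0+\lceil n/K\rceil$ for all $n$. Hence $S_K(\delta)=K$.*

### 4.2 Discussion

The theorems give the following classification, for fixed $0<\delta<1$.

| Kernel | $S_K(0)$ | $S_K(\delta)$ |
|---|---|---|
| Polynomial | $K$ | $K$ |
| RBF, or Matérn with $\nu>d/2$ | $\Theta(\sqrt K)$ | $K$ |
| Matérn with $\nu\le d/2$ | $\Theta(\sqrt K)$ | $\Theta(\sqrt K)$ |

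The constants in the table do not depend on the dimension. For the Matérn-$5/2$ kernel, the transition occurs between $d=4$ and $d=5$. The same threshold $\nu=d/2$ governs whether the sample paths lie in a reproducing kernel Hilbert space of bounded functions [14].

In the setting of Theorem 3, the gain that [4] obtained for UCB is available to every policy. Let $R_n^\pi$ be the cumulative regret of $\pi$, and let $R_T^K$ be the batch regret of [4], which charges the best query of each round. Under a coupling that succeeds with probability at least $1-\delta$,

$$R_T^K\le R^\pi_{TK}/K+2T_0\|f\|_\infty .$$

For example, the high-probability bound $O(\sqrt n\log n)$ for GP-UCB with the RBF kernel [7] becomes $R_T^K=O(\sqrt{T/K}\,\log(TK)+T_0)$.

Theorem 2 concerns reproduction in law, asymptotically in $n$, and its policy is built for the purpose. It does not prevent a particular algorithm from having a batch version with good regret.

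### 4.3 Proof of Theorem 1

We compare Algorithm 1 with an *ideal chain*. At each step of this chain, $\pi$ chooses $x_i$, then $z_i\sim\mathcal N(f(x_i),1/m)$ and $y_i\sim p_i$. Given $f$, the pairs $(x_i,y_i)$ have the law of the transcript of $\pi$. Put

$$\Lambda_i=\prod_{j\le i}\frac{p_j(y_j)}{g_j(y_j)},\qquad \Lambda_i^*=\max_{0\le j\le i}\Lambda_j,\qquad\Lambda_0=1.$$

**Lemma 1.** *Fix $f$ and the released transcript. Let $U$ be an independent uniform variable on $(0,1)$. The output $(\kappa,(z_i,y_i)_{i\le\kappa})$ of a round has the law of the ideal chain stopped at $\min\{m,\inf\{i:1/\Lambda_i<U\}\}$.*

*Proof.* Let $\mathcal F_i$ be generated by $\tilde y_{<i}$ and $z_{\le i}$. We show by backward induction that

$$\Pr(\kappa=i\mid\mathcal F_i)=a_i,\qquad \Pr(\kappa\ge i\mid\mathcal F_i)=w_{i-1}.$$

Both identities hold for $i=m$. For $i<m$, the draft $\tilde y_i$ has conditional density $g_i$, so

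$$\Pr(\kappa>i\mid\mathcal F_i)=\mathbb E[w_i\mid\mathcal F_i]=\int\min(g_i,w_{i-1}p_i)=w_{i-1}-a_i.$$

The scan therefore reaches $i$ with probability $a_i+1-w_{i-1}$, and both identities follow.

Induction also gives $w_i=\Lambda_i/\Lambda_i^*$ along the accepted drafts. The density of the output on $\{\kappa=i\}$, relative to $i$ steps of the ideal chain, is thus

$$\frac{\varrho_i(y_i)}{p_i(y_i)\Lambda_{i-1}}=\begin{cases}1/\Lambda^*_{i-1}-1/\Lambda^*_i,& i<m,\\ 1/\Lambda^*_{m-1},& i=m.\end{cases}$$

This is the conditional probability that the stated stopping time equals $i$. ∎

A round depends on the past only through the released transcript. The whole run therefore has the law of the ideal chain, cut into rounds by these stopping times with independent variables $U_t$. This proves exactness.

**Lemma 2.** $\ \mathbb E\tau_n\le3\lceil n/m\rceil+\frac{3n}{2}\log\frac m{m-1}+3\gamma_n$.

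*Proof.* Stop the ideal chain after $n$ steps. Let $\Lambda^{(t)}$ be the product of $p_i(y_i)/g_i(y_i)$ over the steps of round $t\le\tau_n$. Each ratio $g_i(y_i)/p_i(y_i)$ has conditional mean $1$. By optional stopping, $1/\Lambda^{(t)}$ has mean $1$ given the earlier rounds. With $\chi(u)=u-1-\log u\ge0$, it follows that

$$\mathbb E\sum_{t\le\tau_n}\chi(1/\Lambda^{(t)})=\mathbb E\sum_{i\le n}\log\frac{p_i(y_i)}{g_i(y_i)}=\frac12\,\mathbb E\sum_{i\le n}\log\frac{1+\hat\sigma_i^2(x_i)}{1-1/m}\le\gamma_n+\frac n2\log\frac m{m-1}.$$

The second equality holds because $y_i$ has density $p_i$ given $z_i$ and the past, and density $g_i$ given the earlier pairs alone.

At most $\lceil n/m\rceil$ rounds have length $m$ or come last. Every other round ends with $1/\Lambda^{(t)}<U_t$, and then $\chi(1/\Lambda^{(t)})\ge\chi(U_t)$. Hence

$$\tau_n\le\lceil n/m\rceil+\sum_{t\le\tau_n}\chi(1/\Lambda^{(t)})+\sum_{t\le\tau_n}(1-\chi(U_t))_+ .$$

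The root $u_0\in(0,1)$ of $\chi=1$ is below $1/6$, and integration gives

$$\mathbb E(1-\chi(U))_+=\tfrac12+u_0-\tfrac12u_0^2<\tfrac23.$$

Since $U_t$ is independent of $\{\tau_n\ge t\}$, the last sum has mean at most $\frac23\mathbb E\tau_n$. Rearranging proves the lemma. ∎

For $K\ge36$ we have $m\ge6$, so

$$\frac3m+\frac{3}{2(m-1)}\le\frac6{m+1}\le\frac6{\sqrt K}.$$

For $K<36$ we use $\tau_n\le n$. This proves the bound of Theorem 1, and (F) gives the speed-up.

### 4.4 Proof of Theorem 2

The hard policy walks down a binary tree, following the signs of its observations. Each step adds a constant amount of correlation between its transcript and $f$. We show that one batch adds only $O(\sqrt K)$.

The first lemma expresses this correlation through the measurement noise. Let $W$ be the linear isometry from $H$ into $L^2$ with $W(k(x,\cdot))=f(x)$. Each $W(h)$ is a Gaussian function of $f$, and $\operatorname{Cov}(W(h),f(x))=h(x)$. Define

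$$D_Q(h)=W(h)-\sum_{q\le Q}h(X_q)e_q.$$

**Lemma 3.** *Let $\mathcal D$ consist of the seed, queries and measurements of a procedure stopped after $Q<\infty$ queries. Let $Q'\le Q$ and $h,h'\in H$ be determined by $\mathcal D$, with $h,h'$ taking finitely many values. Then $\mathbb E[D_Q(h)\mid\mathcal D]=0$ and*

$$\mathbb E[D_Q(h)D_{Q'}(h')\mid\mathcal D]=\langle h,h'\rangle_H+\sum_{q\le Q'}h(X_q)h'(X_q).$$

*Proof.* The queries and the stopping rule depend on $f$ only through the measurements. The conditional law of $f$, and hence of the $e_q=Y_q-f(X_q)$, is therefore the same as for a design fixed in advance. For a fixed design all variables are jointly Gaussian, and

$$\operatorname{Cov}(D_Q(h),Y_q)=h(X_q)-h(X_q)=0\qquad(q\le Q).$$

Conditioning thus changes neither the mean of $D_Q(h)$ nor its covariance with $D_{Q'}(h')$. ∎

Let $\mathbb T_n$ be the tree of sign sequences of length less than $n$. A *path* $s\in\{\pm1\}^n$ visits the nodes $s_{<i}$ for $1\le i\le n$. A *subtree* is a set of nodes closed under taking ancestors. Put $c_0=\sqrt{2/\pi}$.

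**Lemma 4.** *If $(\xi_v)_{v\in\mathbb T_n}$ are independent centered Gaussians with total variance at most $K$, then*

$$\mathbb E\max_s\sum_i s_i\xi_{s_{<i}}\le2c_0\sqrt K.$$

*Proof.* Split the sum according to the sign of $s_i$. By symmetry, it suffices to bound the expected maximum of $\sum_{i:s_i=+1}\xi_{s_{<i}}$ by $c_0\sqrt K$.

Let $M_v$ be this maximum for paths started at $v$. Then $M_v=\max(\xi_v+M_{v+},M_{v-})$, with $M=0$ at depth $n$. Let $N_v$ be a centered Gaussian whose variance is the total variance at and below $v$. We claim that $\mathbb EF(M_v)\le\mathbb EF(|N_v|)$ for every nondecreasing convex $F$.

By induction and independence, we may replace $M_{v+}$ and $M_{v-}$ by independent variables $|N_{v+}|$ and $|N_{v-}|$. Next, $\xi_v+|N_{v+}|$ is at most its absolute value, which has the law of $|N'|$ for $N'=\xi_v+N_{v+}$. Finally,

$$\max(|N'|,|N_{v-}|)=\tfrac12|N'+N_{v-}|+\tfrac12|N'-N_{v-}|,$$

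and both absolute values on the right have the law of $|N_v|$. Convexity proves the claim. Apply it at the root with $F(x)=x$. ∎

The maximum in Lemma 4 is nonnegative, since the average over $s$ is zero. The same holds for the maxima over paths below.

We next assign cells of $\mathcal X$ to the nodes. Part (b) cannot afford exponentially many cells, so nodes must share them.

**Lemma 5.** *For each integer $b\ge2$ there is $L_b$ with the following property. For all $n$ and $N\ge L_bn$, some labelling $\ell:\mathbb T_n\to\{1,\dots,N\}$ satisfies:*

*(i) the labels along each path are distinct;*

*(ii) every subtree $V$ with $|V|\le3b^2n$ has $|V|-|\ell(V)|\le n/b$.*

*Proof.* Give each node a uniform label among those not used by its ancestors. Let $M=3b^2n$. A subtree is described by two bits per node, so there are at most $4^M$ nonempty subtrees of size at most $M$.

Reveal the labels of one such subtree from the root down. Each repeats an earlier label with conditional probability at most $M/(N-n)\le\beta$, where $\beta=3b^2/(L_b-1)$. Hence (ii) fails with probability at most $4^M2^M\beta^{n/b}$. This is below $1$ when $L_b$ is so large that $\beta<8^{-3b^3}$. ∎

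Fix such a labelling. Let $\phi_1,\dots,\phi_N$ have disjoint supports and satisfy $|\phi_c|\le1$. Set

$$\psi_s=\sum_{i\le n}s_i\,\phi_{\ell(s_{<i})}.$$

By (i), $|\psi_s|\le1$.

**Lemma 6.** *Consider any batch procedure and any stopping round $\tau$ with finite mean. Let $Q$ be the number of queries through round $\tau$. Then*

$$\mathbb E\max_s\sum_{q\le Q}\psi_s(X_q)e_q\le2c_0\sqrt K\,\mathbb E\tau+\sqrt{\frac{8nK\,\mathbb E\tau}{b}}+\frac{2K\,\mathbb E\tau}{\sqrt b}.$$

*Proof.* Let $Z_c(t)$ be the sum of $\phi_c(X_q)e_q$ over the first $t$ rounds. The sum to be maximized is $\sum_is_iZ_{\ell(s_{<i})}(\tau)$. Put $\Gamma=\sum_c\max_{t\le\tau}Z_c(t)^2$. Doob's inequality gives $\mathbb E\Gamma\le4K\mathbb E\tau$.

*Long runs.* The maximum is at most $\sqrt{n\Gamma}$. By the Cauchy–Schwarz and Markov inequalities, the event $\{K\tau>bn\}$ contributes at most $2K\mathbb E\tau/\sqrt b$. From now on we consider rounds $t\le bn/K$.

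*The explored subtree.* Call a node *$t$-marked* if its label $c$ has $\phi_c(X_q)\ne0$ for some query of the first $t$ rounds. At most $bn$ labels have this property.

Start from $V_0=\emptyset$. To obtain $V_t$ from $V_{t-1}$, repeat the following as long as possible, with a fixed rule for choices. Pick a node outside the current set, and consider the chain formed by this node and its ancestors outside the set. Insert the chain, from the top down, if at least a fraction $1/b$ of its nodes are $t$-marked.

At least a fraction $1/b$ of the current set is always $t$-marked. Its size never exceeds $2b^2n$. Indeed, one insertion takes a set of at most that size to a subtree of size at most $3b^2n$. By (ii), this subtree has at most $bn+n/b$ marked nodes, so its size is at most $b^2n+n$.

*The gain inside this subtree.* Call a node *primary* if it is the first one inserted with its label. Define

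$$B_t=\max_s\sum_{i:\ s_{<i}\in V_t\text{ primary}}s_i\big(Z_{\ell(s_{<i})}(t)-Z_{\ell(s_{<i})}(t-1)\big).$$

The set $V_t$ and its primary nodes are known before the noise of round $t$ is drawn. Conditionally, the increments at primary nodes are independent centered Gaussians of total variance at most $K$. Lemma 4 gives

$$\mathbb E\sum_{t\le\min(\tau,\,bn/K)}B_t\le2c_0\sqrt K\,\mathbb E\tau.$$

*The remainder.* Suppose that $K\tau\le bn$ and fix a path $s$. For a node $v$ on it, let $t(v)$ be its round of insertion, with $t(v)=\tau+1$ if $v\notin V_\tau$. The sums defining $B_1,\dots,B_\tau$, evaluated at $s$, contain the whole term of $v$ except in two cases.

- The node lies in $V_\tau$ and is not primary. By (ii), there are at most $n/b$ such nodes.
- The node is $(t(v)-1)$-marked. The nodes of the path with $t(v)=t+1$ form a chain that starts just outside $V_t$. Fewer than a fraction $1/b$ of them are $t$-marked, since otherwise the chain would have been inserted in round $t$. (No node is $0$-marked.) Summing over $t$ gives at most $n/b$ such nodes.

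Each omitted term has the form $\pm Z_c(t)$ with $t\le\tau$, and the labels are distinct by (i). The omitted terms therefore sum to at most $\sqrt{2n\Gamma/b}$, uniformly in $s$. The mean of this bound is at most $\sqrt{8nK\mathbb E\tau/b}$. ∎

**The hard policy.** Choose integers $b_j\ge2$ tending to infinity so slowly that $L_{b_j}=O(\sqrt j)$. Fix a smooth $\phi$ supported inside $(-\frac12,\frac12)^d$, with $0\le\phi\le1=\phi(0)$. The policy works in stages, and stage $j$ has two parts.

1. Query the center of each of the $j^d$ cubes of side $1/j$ exactly $j$ times. Let $\hat f_j$ be the piecewise constant estimate given by the averages. Continuity of the paths and the Gaussian maximal inequality give $\mathbb E\|\hat f_j-f\|_\infty\to0$.
2. Divide $\mathcal X$ into cells of side $r_j=1/\lceil(L_{b_j}n_j)^{1/d}\rceil$, with centers $o_c$. Put $\phi_c=\phi((\cdot-o_c)/r_j)$, and label $\mathbb T_{n_j}$ by Lemma 5. For $i=1,\dots,n_j$, query $x=o_{\ell(s_{<i})}$, observe $y$, and let $s_i$ be the sign of $y-\hat f_j(x)$.

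Let $\bar n_j$ be the number of steps through stage $j$. We take $n_j\ge j(\bar n_{j-1}+j^{d+1})$, so that $\bar n_j/n_j\to1$.

Let $\psi_j$ be the function $\psi_s$ for the path of stage $j$. Since the policy is deterministic, $\psi_j$ is a function of $y_1,\dots,y_{\bar n_j}$. This defines it for released transcripts too.

For part (b) we impose one more growth condition. By (1) and the Cauchy–Schwarz inequality, there is a finite $C_j$ such that $|\langle\psi_j,h\rangle_H|\le C_j\|h\|_{L^2}$ for all $h\in H$ and all values of $\psi_j$. We require $n_j\ge j\max_{i<j}C_i$.

For the sequential run and for an emulator alike, let $Q_j$ be the number of actual queries made by the time the $\bar n_j$-th pair is released. Set

$$G_j=\frac1{n_j}\sum_{q\le Q_j}\psi_j(X_q)e_q.$$

In the sequential run, each of the last $n_j$ terms is $s_ie_q$, which is within $2\|\hat f_j-f\|_\infty$ of $|e_q|$. There are $o(n_j)$ other terms. Hence

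$$G_j\to c_0\quad\text{in }L^1\text{ for the sequential run.} \tag{3}$$

Now consider an emulator with speed-up $\rho>0$. Then $\limsup_j\mathbb E\tau_{\bar n_j}/n_j\le1/\rho$, so $\mathbb EQ_j=O(n_j)$ in both runs. Lemma 6 gives

$$\limsup_j\mathbb E(G_j)_+\le2c_0\sqrt K/\rho\quad\text{for the emulator.} \tag{4}$$

**Proof of (a).** By universality, choose for each value of $\psi_j$ a function $\tilde\psi_j\in H$ within $1/j$ of it in the uniform norm. Lemma 3 and Wald's identity give, in both runs,

$$\frac{\mathbb EW(\tilde\psi_j)}{n_j}=\frac1{n_j}\mathbb E\sum_{q\le Q_j}\tilde\psi_j(X_q)e_q=\mathbb EG_j+O(1/j).$$

The left side depends only on the joint law of $f$ and the transcript. For an exact emulator it is therefore the same in both runs. Then (3) and (4) give $c_0\le2c_0\sqrt K/\rho$. ∎

**Proof of (b).** Extend $f$ to a stationary field on $\mathbb R^d$, and use the inner product (1). The total variation distance is unchanged, because in both runs the extension is independent of the transcript given $f|_{\mathcal X}$.

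Since the bumps have disjoint supports, the Sobolev norms satisfy $\|\psi_j\|_{H^t}^2=O(n_jr_j^{d-2t})$ for each integer $t\ge0$. Hölder's inequality on the Fourier side extends this to real $t\ge0$. Taking $t=\nu+d/2$ and using $2\nu\le d$, we get

$$\|\psi_j\|_H^2=O(n_jr_j^{-2\nu})=O(n_jr_j^{-d})=O(n_j^2\sqrt j).$$

Let $E_j=W(\psi_j)/n_j-G_j$. We have $|\psi_j|\le1$ and $\|\psi_j\|_{L^2}\le1$. In both runs, Lemma 3 yields

$$\mathbb EE_j^2=O(\sqrt j),\qquad |\mathbb EE_iE_j|\le\frac{C_i+\mathbb EQ_i}{n_in_j}=O(1/j)\quad\text{uniformly in }i<j.$$

Hence $J^{-1}\sum_{j\le J}E_j\to0$ in $L^2$ in both runs. Consider

$$\Theta_J=\frac1J\sum_{j\le J}\frac{W(\psi_j)}{n_j},$$

which is a function of $f$ and the transcript. By (3), $\Theta_J\to c_0$ in probability in the sequential run. A $\delta$-faithful emulator must therefore satisfy

$$\liminf_J\mathbb E(\Theta_J)_+\ge(1-\delta)c_0.$$

By (4), it also satisfies $\limsup_J\mathbb E(\Theta_J)_+\le2c_0\sqrt K/\rho$. Thus $\rho\le2\sqrt K/(1-\delta)$. ∎

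### 4.5 Proof of Theorem 3

**Lemma 7.** *Representation (2) holds for the RBF kernel and for Matérn kernels with $\nu>d/2$.*

*Proof.* Let $\mathsf s$ be the spectral density. In both cases there is $t>d/2$ with $\int(1+|\omega|^2)^t\,\mathsf s(\omega)\,d\omega<\infty$. Extend $f$ to $\mathbb R^d$, and let $\zeta$ be smooth, compactly supported and equal to $1$ on $\mathcal X$. Up to a constant,

$$\mathbb E\|\zeta f\|_{H^t}^2=\iint(1+|\omega+\omega'|^2)^t\,|\hat\zeta(\omega')|^2\,\mathsf s(\omega)\,d\omega\,d\omega'.$$

This is finite because $1+|\omega+\omega'|^2\le2(1+|\omega|^2)(1+|\omega'|^2)$. For $t>d/2$, evaluation at $x$ is a bounded functional $\Phi(x)$ on $H^t(\mathbb R^d)\cong\ell^2$, and it depends continuously on $x$. Take $\theta=\zeta f$. ∎

Call a reserve *valid* if $u-\theta\sim\mathcal N(0,A^{-1})$, conditionally on $\theta$ and on the answers given to $\pi$ so far.

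**Lemma 8.** *Deposits and withdrawals preserve validity. A withdrawal at $x$ from a valid reserve has conditional law $\mathcal N(f(x),1)$.*

*Proof.* The operator $A$ and the point $x$ are determined by the earlier answers. Write $(u',A')$ for the new reserve and $\alpha=\alpha(x)$.

A deposit with noise $e$ gives $u'-\theta=A'^{-1}(A(u-\theta)+ve)$. This is centered Gaussian with covariance $A'^{-1}$, and nothing is shown to $\pi$.

In a withdrawal, $y-f(x)$ and $u'-\theta$ are jointly Gaussian and centered. The first has variance $\alpha+(1-\alpha)=1$. Their covariance is $A^{-1}v-A^{-1}v=0$, so they are independent. The covariance of $u'$ is

$$A^{-1}+\frac{A^{-1}vv^\top A^{-1}}{1-\alpha}=A'^{-1}.\qquad∎$$

In step 2 of Algorithm 2, $\alpha$ is the posterior variance for the continuous kernel $\langle\Phi(x),\Phi(x')\rangle/\lambda$. By (F), this step ends after a fixed number $T_0$ of rounds. The resulting operator $A_0$ satisfies $\Phi(x)\Phi(x)^\top\preceq A_0/(2K)$ for all $x$. Any $K$ withdrawals leave $A\succeq A_0/2$, so they are all allowed. The $K$ deposits then restore $A_0$. Hence $\tau_n\le T_0+\lceil n/K\rceil$.

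If the algorithm started from $u\sim\mathcal N(\theta,I/\lambda)$, it would be exact by Lemma 8. Given $\theta$, the relative entropy between this start and the actual one is $\lambda\|\theta\|^2/2$. All later operations are identical. By Pinsker's inequality and data processing, the total variation distance for the whole infinite run is at most $\frac12(\lambda\,\mathbb E\|\theta\|^2)^{1/2}$. We choose $\lambda$ so that this is at most $\delta$.

For a kernel of finite rank $D$, take features that span $\mathbb R^D$. Replace step 1 by queries at $D$ points with linearly independent features. Let $u$ be the least squares estimate and $A=\sum_q\Phi(X_q)\Phi(X_q)^\top$. This reserve is valid from the start, so the same argument gives an exact emulator. This proves Theorem 3.

## 5 Conclusion

Batches of size $K$ can accelerate every sequential policy by a factor of order $\sqrt K$ without changing its law, and for universal kernels this order cannot be improved. With an arbitrarily small error, Pure Exploration gives the full factor $K$ for RBF priors and for Matérn priors with $\nu>d/2$. For $\nu\le d/2$ the square-root law persists.

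We have not determined the best constant between $1/6$ and $2$, nor the smallest possible $T_0$. The proofs also rely on Gaussian noise of known variance. It remains open whether standard policies such as expected improvement can be exactly accelerated beyond the order $\sqrt K$.
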